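\documentclass[journal,9pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\set}{Set}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\mathrm{col}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\title{A short proof of the error bound for the least sum-of-minimums estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least sum-of-minimums estimator fits a switched system by charging each sample to the subsystem that predicts it best. Bako bounded its parametric error in terms of the informativity of the data. This note derives that bound, for an arbitrary norm, from two identities and the triangle inequality. The proof needs no auxiliary lemma and no continuity or compactness argument, and it gives an explicit constant. It also allows the subsystems to be paired by a map that is not a permutation, so that exact recovery follows from the same inequality. A final section examines which data satisfy the informativity hypothesis.
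\end{abstract}

\section{Introduction}
In a switched system, each output sample is produced by one of finitely many subsystems. When the active subsystem is not observed, identification requires sorting the samples and fitting the parameters at the same time. Methods for doing so are surveyed in \cite{Paoletti07,Lauer19}.

Whatever the method, its accuracy is limited by the information in the data. Conditions under which the data determine the parameters uniquely can be found in \cite{Bako11,Mu22}. A quantitative result was obtained by Bako \cite{Bako21} for the least sum-of-minimums (LSM) estimator with absolute deviation loss. The main theorem of that paper, \cite[Thm.~2]{Bako21}, bounds the distance between two parameter matrices in terms of their prediction errors. Its proof, the only one we know of, has two stages. Two lemmas adapted from sparse recovery first bound the distance between the residual vectors. That distance is then bounded below by an auxiliary function, defined as an infimum over families of disjoint index sets. This function is shown to be continuous, positive definite and homogeneous, so that a lemma on $\mathcal K_\infty$ functions from \cite{Kircher19}, itself proved by compactness, can be applied.

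The purpose of this note is to give a direct proof. Our starting point is that the parametric error can be written explicitly as a linear combination of the differences between residuals. This identity replaces the whole second stage. A second identity reduces the first stage to one display. The exact recovery theorem \cite[Thm.~1]{Bako21}, which has a separate proof there, then becomes a corollary.

The problem and the informativity measures are Bako's, and the tools are classical. The first identity is the least squares reconstruction formula. The second is a condensed form of the null space argument of sparse recovery, see \cite[Lem.~4.2]{Daubechies10} and \cite[Sec.~4.2]{Foucart13}, on which \cite{Bako21} also relies. No result from these references is needed to follow our proofs.

\paragraph{Outline}
Section~\ref{sec:problem} recalls the estimator and Section~\ref{sec:measures} the informativity measures. Section~\ref{sec:bounds} contains the proof and its corollaries. Section~\ref{sec:scope}, on which the proof does not depend, discusses the main hypothesis. Section~\ref{sec:conclusion} concludes.

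\paragraph{Notation}
We write $\mathbb T=\{1,\ldots,N\}$ and $\mathbb S=\{1,\ldots,s\}$. The standard basis of $\R^s$ is $e_1,\ldots,e_s$. A matrix $A\in\R^{n\times s}$ has columns $a_1,\ldots,a_s$, which form the set $\set(A)$. For any map $\pi:\mathbb S\to\mathbb S$, we put $A_\pi=[a_{\pi(1)}\ \cdots\ a_{\pi(s)}]$. A subscript $J\subset\mathbb T$ selects entries of a vector or columns of a matrix. Finally, $\|w\|_0$ counts the nonzero entries of $w$, and $\|A\|_{2,\col}=\sum_i\|a_i\|_2$.

\section{The identification problem}\label{sec:problem}
\subsection{The data}
We observe $\varpi^N=((x_1,y_1),\ldots,(x_N,y_N))$, where
\begin{equation}
 y_t=x_t^\top a^\circ_{\sigma(t)}+v_t,\qquad t\in\mathbb T.
\end{equation}
The parameter matrix $A^\circ\in\R^{n\times s}$, the switching signal $\sigma:\mathbb T\to\mathbb S$ and the noise $v\in\R^N$ are unknown. The regressors $x_t\in\R^n$ may depend in any way on the inputs and past outputs. As in \cite{Bako21}, the matrix $X=[x_1\ \cdots\ x_N]$ has rank $n$.

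\subsection{The estimator}
The LSM cost and estimator are
\begin{align}
 \mathcal J(A)&=\sum_{t\in\mathbb T}\min_{i\in\mathbb S}|y_t-x_t^\top a_i|,\\
 \Psi(\varpi^N)&=\big\{\set(\hat A):\hat A\in\argmin_A\mathcal J(A)\big\}.
\end{align}
For each $A$ and $t$, let $\sigma_A(t)$ be an index attaining the inner minimum. Ties may be broken by any fixed rule, including the balancing rule of \cite{Bako21}. The sets
\[
 I_i(A)=\{t\in\mathbb T:\sigma_A(t)=i\},\qquad i\in\mathbb S,
\]
partition $\mathbb T$. The residual vector $\phi(A)\in\R^N$ has entries
\[
 \phi_t(A)=y_t-x_t^\top a_{\sigma_A(t)},
\]
so that $\mathcal J(A)=\|\phi(A)\|_1$. For $r\in\{0,\ldots,N\}$, let $\delta_r(A)$ be the sum of the $N-r$ smallest of the numbers $|\phi_t(A)|$. Equivalently, $\delta_r(A)$ is the $\ell_1$ distance from $\phi(A)$ to the $r$-sparse vectors.

\section{Informativity measures of the data}\label{sec:measures}
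Three notions enter the statement of the theorem.

\begin{definition}[Concentration ratio \cite{Bako21}]
The number $\xi_r=\xi_r(\varpi^N)$ is the smallest $\xi\ge0$ such that
\[
 \|(\phi(A')-\phi(A))_{\mathcal T}\|_1\le\xi\,\|\phi(A')-\phi(A)\|_1
\]
for all $A,A'\in\R^{n\times s}$ and all $\mathcal T\subset\mathbb T$ with $|\mathcal T|\le r$. In particular, $\xi_0=0$ and $\xi_r\le1$.
\end{definition}

\begin{definition}[Genericity index \cite{Bako11}]
The number $\nu=\nu_n(X)$ is the smallest integer such that $\rank(X_J)=n$ whenever $|J|=\nu$.
\end{definition}

From now on, $m$ is an integer with $\nu\le m\le N$. The case needed for \cite[Thm.~2]{Bako21} is $m=\nu$.

\begin{definition}[Links and comparability]
A map $\pi:\mathbb S\to\mathbb S$ is an \emph{$m$-link} from $A$ to $A'$ if
\[
 |I_i(A)\cap I_{\pi(i)}(A')|\ge m\qquad\text{for all }i\in\mathbb S.
\]
The matrices are \emph{comparable}, in the terminology of \cite{Bako21}, if some $\nu$-link is a permutation.
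\end{definition}

The constant in our bound is obtained as follows. If $|J|=m$, then $X_JX_J^\top=\sum_{t\in J}x_tx_t^\top$ is invertible. The vectors $p_{J,t}=(X_JX_J^\top)^{-1}x_t$ therefore satisfy
\begin{equation}\label{eq:reconstruct}
 \eta=\sum_{t\in J}(x_t^\top\eta)\,p_{J,t}\qquad\text{for all }\eta\in\R^n.
\end{equation}
Given a norm $\|\cdot\|$ on $\R^{n\times s}$, set
\begin{equation}\label{eq:K}
 K_m=\max\big\{\|p_{J,t}e_i^\top\|:\ |J|=m,\ t\in J,\ i\in\mathbb S\big\}.
\end{equation}
This is the largest of finitely many numbers, which by \eqref{eq:reconstruct} are not all zero. Hence $0<K_m<\infty$.

\section{Error bounds and exact recovery}\label{sec:bounds}
\subsection{The main inequality}
When $m=\nu$ and $\pi$ is a permutation, the following statement is \cite[Thm.~2]{Bako21}.

\begin{thm}\label{thm:main}
For every norm $\|\cdot\|$ on $\R^{n\times s}$ there is a number $D>0$, depending only on $X$, $m$ and the norm, with the following property. If $\xi_r<1/2$ and $\pi$ is an $m$-link from $A$ to $A'$, then
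\begin{equation}\label{eq:main}
 \|A'_\pi-A\|\le\frac{\mathcal J(A')-\mathcal J(A)+2\delta_r(A)}{D\,(1-2\xi_r)}.
\end{equation}
One can take $D=1/K_m$.
\end{thm}

\begin{proof}
Put $f=\phi(A)$, $f'=\phi(A')$ and $h=f'-f$. For each $i$, choose a set $J_i\subset I_i(A)\cap I_{\pi(i)}(A')$ with $m$ elements. For $t\in J_i$ we have $h_t=x_t^\top(a_i-a'_{\pi(i)})$, so \eqref{eq:reconstruct} gives
\begin{equation}\label{eq:first}
 A-A'_\pi=\sum_{i\in\mathbb S}\sum_{t\in J_i}h_t\,p_{J_i,t}e_i^\top.
\end{equation}
The sets $J_i\subset I_i(A)$ are disjoint. Hence $\|A'_\pi-A\|\le K_m\|h\|_1$.

Now let $\mathcal T$ index $r$ largest entries of $f$ in absolute value, so that $\delta_r(A)=\sum_{t\notin\mathcal T}|f_t|$. Then
\begin{align}
 \mathcal J(A')&-\mathcal J(A)+2\delta_r(A)\notag\\
 &=\sum_{t\notin\mathcal T}\big(|f_t|+|f'_t|\big)
   -\sum_{t\in\mathcal T}\big(|f_t|-|f'_t|\big)\label{eq:second}\\
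 &\ge\sum_{t\notin\mathcal T}|h_t|-\sum_{t\in\mathcal T}|h_t|\notag\\
 &=\|h\|_1-2\|h_{\mathcal T}\|_1\ \ge\ (1-2\xi_r)\|h\|_1.\notag
\end{align}
The two estimates together give \eqref{eq:main}.
\end{proof}

The statement in \cite{Bako21} asserts only that $D$ exists, but the proof there exhibits a particular value. The argument above gives that value as well.

\begin{rem}[Other admissible constants]\label{rem:constants}
With $\eta_i=a_i-a'_{\pi(i)}$, the proof shows that
\begin{equation}\label{eq:middle}
 \sum_{i\in\mathbb S}\|X_{J_i}^\top\eta_i\|_1\le\|h\|_1
 \le\frac{\mathcal J(A')-\mathcal J(A)+2\delta_r(A)}{1-2\xi_r}.
\end{equation}
Let $D_m^\star$ be the infimum of the left side over all matrices $[\eta_1\ \cdots\ \eta_s]$ of norm one and all disjoint $m$-element sets $J_1,\ldots,J_s$. Such sets exist whenever an $m$-link does. Allowing larger sets does not change the infimum, so $D^\star_\nu$ is the constant in \cite[Eq.~(28)]{Bako21}.

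Applying \eqref{eq:reconstruct} to each column gives
\[
 \|[\eta_1\ \cdots\ \eta_s]\|\le K_m\sum_{i\in\mathbb S}\|X_{J_i}^\top\eta_i\|_1,
\]
whence $D_m^\star\ge1/K_m>0$. By \eqref{eq:middle} and scaling, \eqref{eq:main} holds with $D=D_m^\star$.

If $m=\nu=n$, the two constants coincide. Indeed, take $(J,t,i)$ attaining \eqref{eq:K}. Since $X_J$ is square, $X_J^\top p_{J,t}=X_J^{-1}x_t$ is a coordinate vector. Testing the infimum with $p_{J,t}e_i^\top/K_n$ and $J_i=J$ gives $D_n^\star\le1/K_n$.

For the norm $\|\cdot\|_{2,\col}$, inequality \eqref{eq:middle} also permits $D=\gamma_m$, where
\[
 \gamma_m=\inf\big\{\|X_J^\top\eta\|_1:\ \|\eta\|_2=1,\ |J|=m\big\}.
\]
Again $\gamma_m\ge1/K_m>0$ by \eqref{eq:reconstruct}.
\end{rem}

\subsection{Exact recovery}
A link need not be injective, so its existence is a matter of counting. The $s$ sets $I_j(A')$ cover $I_i(A)$. By the pigeonhole principle, the condition
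\begin{equation}\label{eq:count}
 \min_{i\in\mathbb S}|I_i(A)|>s(m-1)
\end{equation}
therefore provides an $m$-link from $A$ to \emph{every} matrix $A'$. This counting step is taken from the proof of \cite[Lem.~4]{Bako21}.

\begin{cor}\label{cor:exact}
Assume that $\xi_r<1/2$. Let $\tilde A$ have distinct columns, satisfy \eqref{eq:count} with $m=\nu$, and have $\|\phi(\tilde A)\|_0\le r$. Then $\Psi(\varpi^N)=\{\set(\tilde A)\}$.
\end{cor}

\begin{proof}
Let $A'$ be arbitrary and take a $\nu$-link $\pi$ from $\tilde A$ to $A'$. Since $\delta_r(\tilde A)=0$, Theorem~\ref{thm:main} reads
\[
 \mathcal J(A')\ge\mathcal J(\tilde A)+D(1-2\xi_r)\|A'_\pi-\tilde A\|.
\]
Thus $\tilde A$ is a minimizer, and any minimizer $A'$ has $A'_\pi=\tilde A$. The $s$ distinct columns of $\tilde A$ then all occur among the $s$ columns of $A'$, so $\set(A')=\set(\tilde A)$.
\end{proof}

This is \cite[Thm.~1]{Bako21}, with $s(\nu-1)+1$ samples per subsystem in place of $s\nu$. In that paper the requirement of distinct columns appears in Lemma~4, on which the theorem rests. It cannot be omitted: if one vector $a$ fits all the data, then every matrix $[a\ \ b]$ is a minimizer, although $[a\ \ a]$ can split the samples evenly.

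\subsection{Estimation error and comparability}
The next statement contains \cite[Cor.~1 and Lem.~7]{Bako21}. The separation argument in part (b) is the one used there.

\begin{cor}\label{cor:error}
Assume that $\xi_r<1/2$ and that $\mathcal J(\hat A)\le\mathcal J(A^\circ)$, as is the case for any minimizer $\hat A$. Put $d=2\delta_r(A^\circ)/(1-2\xi_r)$.
\begin{itemize}
\item[(a)] Every $m$-link $\pi$ from $A^\circ$ to $\hat A$ satisfies $\|\hat A_\pi-A^\circ\|\le d/D$, with $D$ as in Theorem~\ref{thm:main} or Remark~\ref{rem:constants}.
\item[(b)] If $A^\circ$ satisfies \eqref{eq:count}, such a link exists. If in addition $\|a_i^\circ-a_j^\circ\|_2>d/\gamma_m$ for all $i\ne j$, it is a permutation, and so $A^\circ$ and $\hat A$ are comparable.
\end{itemize}
\end{cor}

\begin{proof}
Part (a) follows from \eqref{eq:main} with $(A,A')=(A^\circ,\hat A)$. In (b), existence was noted above. If $\pi(i)=\pi(j)$ with $i\ne j$, the triangle inequality and (a) give
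\[
 \|a_i^\circ-a_j^\circ\|_2\le\|\hat A_\pi-A^\circ\|_{2,\col}\le d/\gamma_m,
\]
contrary to the assumption.
\end{proof}

Since $|\phi_t(A^\circ)|\le|v_t|$ for every $t$, the number $\delta_r(A^\circ)$ is at most the sum of the $N-r$ smallest noise magnitudes.

\section{On the hypothesis $\xi_r<1/2$}\label{sec:scope}
The hypothesis always holds for $r=0$. For $s=1$ it is a familiar condition of robust regression, see \cite{Bako17}. For $s\ge2$ and $r\ge1$ it is very restrictive, because a residual can jump from one sign to the other when its sample changes subsystem.

\begin{prop}\label{prop:scope}
Let $s\ge2$ and $x_t\ne0$. Let $C$ be the set of all $k\in\mathbb T$, including $t$, for which $(x_k,y_k)$ is a nonzero multiple of $(x_t,y_t)$. Then $\xi_r\ge\min\{1,r/|C|\}$.
\end{prop}
\begin{proof}
The argument is given in Appendix~\ref{app:scope}.
\end{proof}

Thus, when $s\ge2$, the condition $\xi_r<1/2$ requires every sample with a nonzero regressor to occur at least $2r+1$ times up to scaling. One such sample occurring only once restricts Theorem~\ref{thm:main}, like the theorems of \cite{Bako21}, to $r=0$. Identity \eqref{eq:second} still gives a bound for such data, with no reference to $\xi_r$.

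\begin{prop}\label{prop:robust}
Let $L=\max_t\|x_t\|_2$. If a permutation $\pi$ is an $m$-link from $A$ to $A'$, then
\[
 (\gamma_m-2rL)\,\|A'_\pi-A\|_{2,\col}\le\mathcal J(A')-\mathcal J(A)+2\delta_r(A).
\]
\end{prop}
\begin{proof}
The argument is given in Appendix~\ref{app:robust}.
\end{proof}

Suppose, for instance, that $A^\circ$ satisfies \eqref{eq:count}, that $\gamma_m>2rL$, and that $\|a_i^\circ-a_j^\circ\|_2>2\|v\|_1/\gamma_m$ for $i\neq j$. For any $\hat A$ with $\mathcal J(\hat A)\le\mathcal J(A^\circ)$, Corollary~\ref{cor:error}(b) at level $0$ supplies the permutation. Proposition~\ref{prop:robust} then yields
\[
 \|\hat A_\pi-A^\circ\|_{2,\col}\le\frac{2\delta_r(A^\circ)}{\gamma_m-2rL},
\]
so recovery is exact if $v$ is $r$-sparse. No repeated samples are needed here. For example, if $n=1$ and $1\le x_t\le2$, then $\gamma_m>2rL$ as soon as $m>4r$.

Some limit on the size of the outliers is unavoidable when $s\ge2$. Let one output $y_t$ with $x_t\ne0$ tend to infinity while the other data stay fixed. Then $\mathcal J(A^\circ)\to\infty$. A matrix with one column fitting that sample and another equal to zero has cost at most $\sum_{k\ne t}|y_k|$, so $A^\circ$ ceases to be a minimizer. The same effect is well known for clustering methods of $k$-means type \cite{Garcia99}.

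\section{Conclusion}\label{sec:conclusion}
Bako's error bound follows from identity \eqref{eq:first} for the parametric error and identity \eqref{eq:second} for the cost. The resulting proof covers every norm, recovers the original constant, and gives exact recovery as a special case. We have also seen that, with several subsystems and unrepeated data, the concentration ratio cannot certify robustness to outliers. Proposition~\ref{prop:robust} offers a substitute, whose sharpness we have not studied.

\appendices
\section{Proof of Proposition~\ref{prop:scope}}\label{app:scope}
For $x_k\ne0$, let $H_k=\{a\in\R^n:x_k^\top a=y_k\}$. We have $H_k=H_t$ exactly when $k\in C$. A real affine space is not a finite union of proper affine subspaces, so some $c\in H_t$ lies on no $H_k$ with $k\notin C$. Put $\rho_k=y_k-x_k^\top c$ and $w_k=x_k^\top x_t$.

Let $A(\tau)$ have first column $c+(\tau+1)x_t$ and all other columns equal to $c+(\tau-1)x_t$. The candidate residuals at sample $k$ are $z\pm w_k$, where $z=\rho_k-\tau w_k$. If $z\ne0$, then $\phi_k(A(\tau))=z-|w_k|\sign(z)$, whatever the rule for ties.

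Consider $h(\tau)=\phi(A(\tau))-\phi(A(-\tau))$ for small $\tau>0$.
\begin{itemize}
\item If $k\in C$, then $\rho_k=0$ and $w_k\ne0$, so $h_k(\tau)=2(1-\tau)w_k$.
\item If $k\notin C$ and $x_k\ne0$, then $\rho_k\ne0$. Both numbers $\rho_k\pm\tau w_k$ have the sign of $\rho_k$, so $h_k(\tau)=-2\tau w_k$.
\item If $x_k=0$, then $h_k(\tau)=0$.
\end{itemize}
As $\tau\downarrow0$, the vector $h(\tau)$ thus tends to a vector whose support is exactly $C$. The $r$ entries of largest magnitude carry at least the fraction $\min\{1,r/|C|\}$ of the $\ell_1$ norm of this limit. Taking their indices as $\mathcal T$ in the definition of $\xi_r$ and passing to the limit proves the claim. \qed

\section{Proof of Proposition~\ref{prop:robust}}\label{app:robust}
Define $f,f',h,J_i$ and $\mathcal T$ as in the proof of Theorem~\ref{thm:main}. Put $\eta_i=a_i-a'_{\pi(i)}$, $E=\sum_i\|\eta_i\|_2$ and $U=\bigcup_iJ_i$.

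Since $\pi$ is onto, each $t\in\mathbb T$ has $\sigma_{A'}(t)=\pi(i)$ for some $i$. Therefore
\[
 |f_t|\le|y_t-x_t^\top a_i|\le|f'_t|+|x_t^\top\eta_i|\le|f'_t|+LE.
\]
On $J_i$ we have $h_t=x_t^\top\eta_i$. It follows that $\|h_U\|_1\ge\gamma_mE$ and that $|h_t|\le LE$ for $t\in U$. Identity \eqref{eq:second} now gives
\begin{align*}
 \mathcal J(A')-\mathcal J(A)+2\delta_r(A)
 &\ge\sum_{t\in U\setminus\mathcal T}|h_t|-rLE\\
 &\ge(\gamma_m-2rL)E,
\end{align*}
as required. \qed

\end{document}
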